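\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hF}{\hat F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Projection onto the Perfect Phylogeny Model\\ in Linear Time on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \emph{perfect phylogeny model}, a candidate tree on $q$ nodes is scored by projecting measured mutation frequencies onto the frequencies that the tree can explain. Jia, Ray, Safavi and Bento compute this projection exactly in $\OO(q^2)$ steps per sample, and ask whether linear time is possible on average, or in the worst case. We answer the average-case question. We give a deterministic exact algorithm that takes $\OO(q+\min\{s,q-s\}\log^3q)$ arithmetic steps, where $s$ is the number of mutants with nonzero fraction in the solution. Its expected time is $\OO(q)$ for every data vector if the tree is a uniformly random labeled tree. It is also $\OO(q)$ for every tree if the data carry independent Gaussian noise of standard deviation at least $(\log q)^9/q$. After $\OO(q)$ preprocessing, rescoring a tree that has undergone a prune-and-regraft move takes $\OO(s\log^3q)$ amortized steps. Our worst-case bound is $\OO(q\log^3q)$, which is not linear.
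\end{abstract}

\section{Introduction}

In the perfect phylogeny model (PPM), each mutation arises once and is inherited by all later descendants. The history of a population is then a rooted tree $T$ on the nodes $\{1,\dots,q\}$, with root $r=1$. A node stands both for a mutant and for the mutation that created it. The model is widely used to reconstruct the evolution of tumors from bulk sequencing data \cite{elkebir,malikic}.

Let $M_v$ be the fraction of mutant $v$ in a sample, and let $F_v$ be the fraction of genomes that carry mutation $v$. Then $F=UM$, where $U_{v,u}=1$ if $v=u$ or $v$ is an ancestor of $u$, and $U_{v,u}=0$ otherwise. Given measurements $\hF\in\mathbb{R}^q$, the cost of $T$ is
\begin{equation}\label{eq:proj}
\C(T)=\min_{M,F\in\mathbb{R}^q}\|\hF-F\|\quad\text{subject to}\quad F=UM,\quad M\ge0,\quad \textstyle\sum_vM_v=1,
\end{equation}
where the norm is Euclidean. The minimizers $M^*$ and $F^*$ are unique. With $p$ samples, the squared cost is a sum of $p$ such problems, so we treat one sample. We call $\{v:M^*_v>0\}$ the \emph{support}, and denote its size by $s$.

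A search over trees solves \eqref{eq:proj} once for every candidate. Jia et al.\ \cite{jia} gave an exact algorithm with $\OO(q^2)$ steps. They observed almost linear running times on random inputs, and left open the problem of finding a direct algorithm that is provably linear, on average or in the worst case.

\textbf{Contributions:} (i) we solve \eqref{eq:proj} exactly and deterministically in $\OO(q+\min\{s,q-s\}\log^3q)$ steps; (ii) we bound the expected support size, and deduce $\OO(q)$ expected time both for arbitrary data on a uniformly random tree and for slightly noisy data on an arbitrary tree; (iii) we recompute the projection after a change to the tree in $\OO(s\log^3q)$ amortized steps, without reading the whole tree again.

\section{Related work}

The algorithm of \cite{jia} follows a piecewise linear path of dual solutions. At each of at most $q$ critical values, it spends $\OO(q)$ steps to find the next one. Our first algorithm follows their path, and the division of nodes into \emph{fixed} and \emph{free} is theirs. We differ in how the next critical value is found, in how ties are broken, and in bounding how many critical values are met.

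Schmidt and Raphael \cite{fastbe} solve the $\ell_1$ version of \eqref{eq:proj} by dynamic programming. Schmidt, Qi, Raphael and El-Kebir \cite{fastppm} extend this approach to other convex losses, including ours. To our knowledge, their bounds grow with the sum of the subtree sizes. This sum is quadratic in the worst case, and of order $q^{3/2}$ for a uniformly random labeled tree. We know of no published linear bound on average for \eqref{eq:proj}. Related quadratic problems are treated by Tamir \cite{tamir} for series-parallel networks, and by Hochbaum and Hong \cite{hh}, whose $\OO(q\log q)$ algorithm allows bounds, but not costs, on subtree sums.

In statistics, the feasible vectors of \eqref{eq:proj} are known as flows on a tree. Chatterjee and Lafferty \cite{cl} and Wang \cite{wang} study the risk of estimating them under Gaussian noise. Our probabilistic results concern the size of the support instead.

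We borrow several tools. Our data structure combines the dynamic trees of Sleator and Tarjan \cite{st} with the convex hull searches of Overmars and van Leeuwen \cite{ovl}. Composing transfer maps along paths is as in dynamic expression trees \cite{ct}. We approximate a random tree by its classical local limit \cite{aldous}. Our noise model is that of smoothed analysis \cite{spielman}, and we argue one coordinate at a time, in the manner of Beier and V\"ocking \cite{bv}.

\section{Main results}\label{sec:main}

We state the results and the ideas here, and give the proofs in the Appendix. A \emph{step} is an arithmetic operation or a comparison on real numbers, or a pointer operation. We assume $q\ge2$. All implied constants are absolute.

\begin{theorem}[Complexity]\label{th:main}
There is a deterministic algorithm that, for every $T$ and every $\hF$, computes $M^*$ and $F^*$ in $\OO(q+\min\{s,q-s\}\log^3q)$ steps and $\OO(q)$ memory.
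\end{theorem}

\begin{theorem}[Linear time on average]\label{th:avg}
This algorithm takes $\OO(q)$ expected steps in each of the following cases.
\begin{enumerate}
\item[(a)] $\hF$ is any fixed vector, and $T$ is uniform among the $q^{q-2}$ labeled trees with root $1$.
\item[(b)] $T$ is any fixed tree, and the entries of $\hF$ are independent, with densities bounded by $q/\log^9q$.
\end{enumerate}
\end{theorem}

By (a), scoring all trees takes $\OO(q)$ steps per tree and per sample, whatever the data. Case (b) includes any fixed vector plus independent Gaussian noise of standard deviation at least $(\log q)^9/q$. In particular, it covers i.i.d.\ normal data of fixed variance, the input model of the timing experiments in \cite{jia}.

\subsection{Useful observations}\label{sec:obs}

We write $\bar v$ for the parent of $v$, $\partial v$ for its children, $T_v$ for its subtree, and $\Delta v$ for the set consisting of $v$ and its ancestors. Give each node a \emph{potential} $y_v$, and let $x$ be a further number, the \emph{top potential}. With the convention $y_{\bar r}=x$, these define \emph{flows} and \emph{masses}
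\begin{equation}\label{eq:flow}
F_v=\hF_v+y_{\bar v}-y_v,\qquad M_v=F_v-\sum_{c\in\partial v}F_c .
\end{equation}
Thus $F=UM$ and $F_r=\sum_vM_v$. We call $(x,y)$ a \emph{certificate} if $y_v\le0$, $M_v\ge0$ and $y_vM_v=0$ for all $v$. These are the dual variables of \cite{jia} in shifted form: in their notation, $x=-t$ and $y_v=Z_v+N_v-t$.

\begin{lemma}[Certificates]\label{lem:cert}
For any $(x,y)$ and any $F'=UM'$,
\begin{equation}\label{eq:id}
\langle F-\hF,F'-F\rangle=\sum_v(M'_v-M_v)(x-y_v).
\end{equation}
Let $(x,y)$ be a certificate. If $F_r=1$, then $F=F^*$. If $x=0$, then $F$ is the projection of $\hF$ onto the cone $\{UM':M'\ge0\}$.
\end{lemma}

Our algorithms set $y_v=0$ at \emph{fixed} nodes and $M_v=0$ at \emph{free} nodes. A fixed child $c$ of $v$ draws the flow $y_v+\hF_c$, regardless of what lies below it. We can therefore detach $c$ and record this flow at $v$.

A \emph{loaded tree} is a rooted tree in which each node has a value $\hF_v$, a \emph{load} $(k_v,m_v)$ with $k_v\ge0$, and a \emph{cap} $h_v\in\mathbb{R}\cup\{+\infty\}$. For a top potential $x$, its equations are
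\begin{equation}\label{eq:sys}
F_v=\hF_v+y_{\bar v}-y_v=k_vy_v+m_v+\sum_{c\in\partial v}F_c\qquad\text{for all }v,
\end{equation}
where parents and children are those of the loaded tree.

\begin{lemma}[Linear response]\label{lem:lin}
System \eqref{eq:sys} has a unique solution. Each $y_v(x)$ is affine and strictly increasing in $x$. The flow at the root is $ax+b$, for constants $a\ge0$ and $b$.
\end{lemma}

The \emph{critical value} $\tau$ of a loaded tree is the largest $x$ with $y_v(x)\le h_v$ for all $v$, or $+\infty$ if no cap is finite. A \emph{witness} is a node $v$ with $y_v(\tau)=h_v$ such that no proper ancestor of $v$ has this property. The \emph{summary} of the tree consists of $a$, $b$, $\tau$ and, if $\tau$ is finite, one witness.

\subsection{The Algorithm}\label{sec:alg}

Algorithm \ref{alg:up} starts with all nodes free and all flows zero, and raises $x$. When a potential reaches $0$, it fixes a witness $v$ and cuts it off. The potentials below $v$ never change again. It stops when $F_r=1$.

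\begin{algorithm}[h]
\caption{Projection for small supports (input: $T$ and $\hF$; output: the nonzero entries of $M^*$)}\label{alg:up}
\begin{algorithmic}[1]
\State Make $T$ a loaded tree with loads $(0,0)$ and caps $0$; set $\B=\emptyset$
\Loop
\State Get the summary $(a,b,\tau,v)$ of the loaded tree that contains $r$
\State \textbf{if} $a\tau+b\ge1$ \textbf{then} set $x^*=(1-b)/a$ and \textbf{break}
\State Add $v$ to $\B$, and set $\xi_v=y_{\bar v}(\tau)$ \Comment{$\xi_r=\tau$}
\State \textbf{if} $v=r$ \textbf{then} set $x^*=1-\hF_r$ and \textbf{break}
\State Cut $v$ from $\bar v$, and add $(1,\hF_v)$ to the load of $\bar v$
\EndLoop
\State \textbf{return} $M^*_v=y^*_{\bar v}-\xi_v$ for each $v\in\B$
\end{algorithmic}
\end{algorithm}

In the last line, $\bar v$ is the parent in $T$, and $y^*_{\bar r}=x^*$. For a node $u$ whose loaded tree has root $w$, we set $y^*_u=y_u(\xi_w)$ if $w\in\B$, and $y^*_u=y_u(x^*)$ otherwise.

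\begin{theorem}[Correctness]\label{th:up}
Algorithm \ref{alg:up} returns the nonzero entries of $M^*$. Its final set $\B$ equals the support, so its loop runs at most $s+1$ times. Given $\|\hF\|^2$, it also yields $\C(T)^2$ in $\OO(s)$ further steps.
\end{theorem}

The preference for ancestors in the definition of a witness is needed here. If $\hF=0$, all potentials reach $0$ together. Fixing the nodes from the leaves upward would take $q$ rounds, although $s=1$.

\subsection{Computing the critical values}\label{sec:ds}

Each round of Algorithm \ref{alg:up} makes a constant number of calls to the following structure.

\begin{theorem}[Loaded forests]\label{th:ds}
A forest of loaded trees on $q$ nodes can be preprocessed in $\OO(q)$ steps so that any $j$ of the following operations take $\OO(j\log^3q)$ steps in total, with $\OO(q)$ memory:
\begin{enumerate}
\item change the value, the load or the cap of a node;
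\item cut a node from its parent, or make a root the child of a node of another tree;
\item return the summary of a tree;
\item given $v$, return the root of its tree and the function $y_v(\cdot)$.
\end{enumerate}
\end{theorem}

We split the forest into paths. The potential and the flow that enter a path determine all of its potentials, so each cap becomes a half-plane in these two variables. The slopes of the half-planes increase along the path, whatever the loads are. Hence the constraints of two consecutive pieces of a path have boundaries that cross exactly once. We store only these crossings. No sorting is needed, and so the preprocessing is linear.

Theorems \ref{th:up} and \ref{th:ds} give the bound $\OO(q+s\log^3q)$.

\section{Reducing computation time for large supports and changing trees}\label{sec:more}

If nearly all mutants are present, it is faster to start with fixed nodes and to lower $x$.

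A \emph{state} of $T_v$ declares each of its nodes fixed or free. Given a top potential $x$, the state defines potentials as follows. Fixed nodes get $0$. Each connected component of free nodes is a loaded tree, in which a fixed child $c$ adds $(1,\hF_c)$ to the load of its parent. We solve it with top potential $x$ if it contains $v$, and with top potential $0$ otherwise. The state is \emph{valid at $x$} if the result is a certificate for $T_v$.

For a fixed node $w$, the number $\xi_w=\sum_{c\in\partial w}F_c-\hF_w$ does not depend on $x$, and $M_w=y_{\bar w}-\xi_w$. Call $w$ \emph{topmost} if it has no fixed proper ancestor in $T_v$. Let $\theta_v$ be the least $x$ at which all topmost fixed nodes have $M_w\ge0$, or $-\infty$ if no node is fixed. A \emph{release} in $T_v$ frees one topmost fixed node whose mass is $0$ at $x=\theta_v$, and updates $\theta_v$.

\begin{algorithm}[h]
\caption{Projection for large supports (input: $T$ and $\hF$; output: $M^*$ and $F^*$)}\label{alg:down}
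\begin{algorithmic}[1]
\For{each node $v$, children before parents}
\State For each $c\in\partial v$, make releases in $T_c$ while $\theta_c>0$
\State Declare $v$ fixed, and compute $\xi_v$
\EndFor
\State Make releases in $T$ while the flow $F_r$ at $x=\theta_r$ exceeds $1$
\State \textbf{return} the masses and flows at the $x\ge\theta_r$ for which $F_r=1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Large supports]\label{th:down}
Algorithm \ref{alg:down} solves \eqref{eq:proj} in $\OO(q+(q-s)\log^3q)$ steps and $\OO(q)$ memory.
\end{theorem}

Theorem \ref{th:main} follows: we alternate the steps of the two algorithms until one of them finishes, and obtain $F^*$ from $M^*$ by summing over subtrees.

The term $\OO(q)$ in the cost of Algorithm \ref{alg:up} is only preprocessing, and a search over trees need not pay it again. A \emph{move} either changes one entry of $\hF$, or prunes a proper subtree and regrafts it below a node outside it. A \emph{query} asks for $\C(T)^2$ and the nonzero entries of $M^*$.

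\begin{theorem}[Changing trees]\label{th:dyn}
After $\OO(q)$ preprocessing, any sequence of $j$ moves, interleaved with queries whose supports have sizes $s_1,s_2,\dots$, can be processed online and deterministically in $\OO((j+\sum_is_i)\log^3q)$ steps and $\OO(q)$ memory.
\end{theorem}

\section{Average-case results}\label{sec:avg}

It remains to show that the support is usually small.

\begin{theorem}[Arbitrary data, random tree]\label{th:tree}
There is an absolute constant $c>0$ such that, for every $\hF\in\mathbb{R}^q$, a uniformly random labeled tree with root $1$ has $\EE s=\OO(q^{1-c})$.
\end{theorem}

If $v$ is in the support, the data on a path leading up from $v$ must sum to at least the flows on it. Two long side branches with large data force too much flow through this path. We show that such an obstruction, or a simpler one, appears with constant probability at each of $\Omega(\log q)$ length scales. The entries of $\hF$ may have any signs and sizes, so we choose the scales according to the data seen so far.

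\begin{theorem}[Arbitrary tree, noisy data]\label{th:noise}
Let $T$ be any fixed tree. If the entries of $\hF$ are independent, with densities bounded by $\phi$, then $\EE s\le1+10\,q^{2/3}\phi^{1/3}$.
\end{theorem}

Few nodes have a large mass, since the masses sum to $1$. Few support nodes are far from all support nodes outside their own subtree. Any other node $v$ is in the support only if $\hF_v$ falls in a short interval.

In both cases of Theorem \ref{th:avg}, these bounds give $\EE s=\OO(q/\log^3q)$. Theorem \ref{th:avg} therefore follows from Theorem \ref{th:main}.

With Theorem \ref{th:dyn}, they also give sublinear costs. Suppose that each move is followed by a query. If $\hF$ is fixed and each visited tree is marginally uniform, the expected amortized cost per tree is $\OO(q^{1-c}\log^3q)$. If $\hF$ is as in Theorem \ref{th:noise} and the trees are chosen independently of it, the cost is $\OO((1+q^{2/3}\phi^{1/3})\log^3q)$. We make no such claim for trees chosen to fit the data.

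\section{Conclusions and future work}

The projection onto the PPM can be computed exactly in linear time on average, over uniformly random labeled trees or over slightly noisy data. The same algorithm is linear on every input with $\min\{s,q-s\}=\OO(q/\log^3q)$. We do not obtain linear time on the remaining inputs, so we leave the worst-case question of \cite{jia} open. Our bounds are asymptotic, and count arithmetic steps rather than bit operations. We have not implemented the algorithm. The constant $c$ that our proof gives is very small, and its best value is unknown to us.

\appendix

\section{Proofs of the observations in Section \ref{sec:obs}}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Summing \eqref{eq:flow} over $\Delta v$ gives
\begin{equation}\label{eq:tele}
\sum_{u\in\Delta v}(F_u-\hF_u)=x-y_v .
\end{equation}
The left side is the $v$th entry of $U^\top(F-\hF)$, which proves \eqref{eq:id}. For a certificate and $M'\ge0$, the right side of \eqref{eq:id} equals $x(F'_r-F_r)-\sum_vM'_vy_v\ge x(F'_r-F_r)$. This is $0$ if $F'_r=F_r=1$, and also if $x=0$. Finally, a point $F$ of a closed convex set is the projection of $\hF$ if $\langle F-\hF,F'-F\rangle\ge0$ for all $F'$ in the set.
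\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We use induction on the tree. Let $v$ be its root. The subtree of a child $c$ has top potential $y_v$, and draws a flow $a_cy_v+b_c$ with $a_c\ge0$. Put $\kappa=k_v+\sum_ca_c$ and $\mu=m_v+\sum_cb_c$. The equation at $v$ gives $y_v=(x+\hF_v-\mu)/(1+\kappa)$ and $F_v=\kappa y_v+\mu$. All claims follow.
\end{proof}

\section{Proofs of the properties of the algorithm in Section \ref{sec:alg}}

\begin{proof}[Proof of Theorem \ref{th:up}]
At any stage, define potentials on all of $T$ as functions of $x$. Use the top potential $\xi_w$ in the loaded tree rooted at $w\in\B$, and use $x$ in the loaded tree rooted at $r$ if $r\notin\B$. Define flows and masses by \eqref{eq:flow}. We let $x$ increase, and change stage at each critical value.

\textbf{The potentials are certificates.} At first all loads are zero, so $a=b=0$ and $F=M=0$. Suppose that $v\neq r$ is fixed at $x=\tau$. Then $y_v=0$, so $F_v=y_{\bar v}+\hF_v$, which is the term added to the equation of $\bar v$. Hence the old potentials at $\tau$ solve the systems of both new loaded trees. By uniqueness, the potentials are continuous in $x$, and the next critical value is at least $\tau$. Fixing $r$ also preserves continuity. By Lemma \ref{lem:lin}, no potential ever decreases.

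The caps ensure $y\le0$. The load of a node accounts exactly for the flows into its fixed children, so \eqref{eq:sys} gives $M_u=0$ for $u\notin\B$. For $w\in\B$ we have $y_w=0$. The system of the loaded tree rooted at $w$ shows that the children of $w$ in $T$ draw the total flow $\hF_w+\xi_w$. Since $F_w=\hF_w+y_{\bar w}$,
\[
M_w=y_{\bar w}-\xi_w\ge0 .
\]

\textbf{Termination.} Every round that does not stop fixes a new node. A node is fixed only when $F_r<1$, and the first round fixes one. If the loop stops with $a\tau+b\ge1$, continuity gives $a>0$, and $x^*$ is at most $\tau$ and strictly above the previous critical value. If it stops by fixing $r$, then $F_r=x+\hF_r$ from then on, and $x^*>\tau$. In both cases we have a certificate with $F_r=1$ at $x^*$. By Lemma \ref{lem:cert}, its masses are $M^*$.

\textbf{The support.} If $r\in\B$, then $M^*_r=x^*-\xi_r>0$. Let $w\ne r$ be fixed at $\tau$. Since $w$ is a witness, all its proper ancestors have negative potentials at $\tau$. None of them is fixed before $x$ has strictly increased, and $x^*>\tau$. By Lemma \ref{lem:lin}, $y_{\bar w}$ rises strictly above $\xi_w$. Thus $M^*_w>0$, and $\B$ is the support.

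\textbf{The cost.} Let $F$ and $F'$ be the flows at two values $x$ and $x'$ of one stage. Both mass vectors vanish outside $\B$, and both potential vectors vanish on $\B$. Applying \eqref{eq:id} at $x$ and at $x'$ gives
\[
\|F'-\hF\|^2-\|F-\hF\|^2=\langle(F-\hF)+(F'-\hF),F'-F\rangle=(x+x')(F'_r-F_r).
\]
At the first critical value, $F=0$. Adding $s$ such terms to $\|\hF\|^2$ gives $\C(T)^2$.
\end{proof}

This proof also shows that $F^*$ always has a certificate, which we use in Appendix \ref{app:avg}.

\section{Proofs for computing the critical values in Section \ref{sec:ds}}

As in \cite{st}, each edge is \emph{solid} or \emph{dashed}, and each node has at most one solid edge to a child. The solid edges split the nodes into paths. For each child $c$ attached by a dashed edge, we store the summary of its subtree, with entries $a_c,b_c,\tau_c$. Each node keeps the sums of the $a_c$ and of the $b_c$ over its dashed children, and a binary heap of their $\tau_c$.

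Consider a solid path $v_1,\dots,v_n$, listed from the top. With $c$ ranging over the dashed children of $v_i$, put
\[
\kappa_i=k_{v_i}+\sum_ca_c,\qquad\mu_i=m_{v_i}+\sum_cb_c,\qquad\eta_i=\min\{h_{v_i},\min_c\tau_c\}.
\]
All caps in the subtree of $v_1$ hold if and only if $y_{v_i}\le\eta_i$ for all $i$. By \eqref{eq:sys}, the affine map
\[
A_i(x,F)=(y,\;F-\kappa_iy-\mu_i),\qquad\text{where }y=x+\hF_{v_i}-F,
\]
sends $(y_{\bar v_i},F_{v_i})$ to $(y_{v_i},F_{v_{i+1}})$. Here $F_{v_{n+1}}=0$.

\begin{lemma}[Ordered slopes]\label{lem:slopes}
Each $A_i$ is invertible. In terms of the pair $(x,F)$ that enters $v_1$, a constraint $y_{v_i}\le\eta_i$ with $\eta_i$ finite reads $x\le\ell_i(F)$, where $\ell_i$ is affine with slope $\omega_i$. The numbers $\omega_i$ do not depend on the caps, and $0<\omega_1<\dots<\omega_n$. If the subtree of $v_1$ draws the flow $ax+b$, then $a\omega_n<1$.
\end{lemma}

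\begin{proof}
Write the linear part of $A_i\circ\dots\circ A_1$ as $\left(\begin{smallmatrix}\alpha_i&-\beta_i\\-\gamma_i&\delta_i\end{smallmatrix}\right)$, with the identity for $i=0$. Then
\[
\alpha_i=\alpha_{i-1}+\gamma_{i-1},\quad\beta_i=\beta_{i-1}+\delta_{i-1},\quad\gamma_i=\gamma_{i-1}+\kappa_i\alpha_i,\quad\delta_i=\delta_{i-1}+\kappa_i\beta_i .
\]
For $i\ge1$, it follows that $\alpha_i,\beta_i,\delta_i>0$, $\gamma_i\ge0$ and $\alpha_i\delta_i-\beta_i\gamma_i=1$. The slope is $\omega_i=\beta_i/\alpha_i$. It increases because $\beta_i\alpha_{i-1}-\beta_{i-1}\alpha_i=\alpha_{i-1}\delta_{i-1}-\beta_{i-1}\gamma_{i-1}=1$. The equation $F_{v_{n+1}}=0$ gives $a=\gamma_n/\delta_n$, so $a\omega_n=\beta_n\gamma_n/(\alpha_n\delta_n)<1$.
\end{proof}

We store each path in the leaves of an AVL tree. An inner node of this tree is an interval $I$ of indices, divided into an upper part $I_1$ and a lower part $I_2$. Call $I$ \emph{constrained} if some $\eta_i$ with $i\in I$ is finite, and let $H_I$ be the minimum of the corresponding $\ell_i$.

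Suppose that both parts are constrained. By Lemma \ref{lem:slopes}, all slopes of the piecewise linear function $H_{I_1}-H_{I_2}$ are negative. It therefore has a unique zero $F^I$, and
\begin{equation}\label{eq:side}
H_I=H_{I_1}\text{ on }[F^I,\infty),\qquad H_I=H_{I_2}\text{ on }(-\infty,F^I].
\end{equation}
We call $(x^I,F^I)$, where $x^I=H_I(F^I)$, the \emph{crossing} of $I$. It is the only common point of the boundaries of the regions allowed by $I_1$ and by $I_2$. This description is preserved by affine bijections.

At $I$ we store the composition of its maps $A_i$, whether it is constrained, and its crossing if it has one. We express the crossing in terms of the pair that enters the first node of $I$. Everything stored at $I$ then depends only on the indices in $I$. When we descend the AVL tree, we maintain the composition of the maps that precede the current interval. We can thus convert each crossing that we meet to the starting coordinates in $\OO(1)$ steps. A descent that meets an interval with only one constrained part moves to that part.

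\begin{lemma}[Merging]\label{lem:merge}
Given the data stored below an interval $I$ of height $d$, the data of $I$ can be computed in $\OO(d)$ steps.
\end{lemma}

\begin{proof}
Only the crossing needs work. We treat $I$ as a path of its own. We maintain intervals $J_1\subseteq I_1$ and $J_2\subseteq I_2$ of the AVL tree with $H_{J_1}(F^I)=H_{J_2}(F^I)=x^I$, starting from $I_1$ and $I_2$. Let $\omega$ be the slope at the last index of $I_1$, which we read from the map stored at $I_1$. Put $g_l(F)=H_{J_l}(F)-\omega F$ for $l=1,2$. Then $g_1$ is non-increasing, $g_2$ is strictly increasing, and they agree only at $F^I$.

If both intervals are leaves, we intersect two lines. Otherwise put $f_l=F^{J_l}$ if $J_l$ is not a leaf, and $f_l=f_{3-l}$ if it is. We know $g_1(f_1)$ and $g_2(f_2)$. If $g_1(f_1)\ge g_2(f_2)$, then $g_1\ge g_2$ at $\min\{f_1,f_2\}$, so $F^I\ge\min\{f_1,f_2\}$. Otherwise $g_1<g_2$ at $\max\{f_1,f_2\}$, so $F^I<\max\{f_1,f_2\}$. In either case, for some $J_l$ that is not a leaf, we learn on which side of $F^{J_l}$ the number $F^I$ lies. By \eqref{eq:side}, we can replace $J_l$ by one of its parts. This happens at most $2d$ times.
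\end{proof}

\begin{lemma}[Summary of a path]\label{lem:query}
The summary of the subtree of $v_1$ can be computed in $\OO(1+\log n)$ steps.
\end{lemma}

\begin{proof}
The map of the whole path and the equation $F_{v_{n+1}}=0$ give $a$ and $b$. If the path is not constrained, then $\tau=+\infty$. Otherwise we look for the least $i$ with $y_{v_i}(\tau)=\eta_i$.

Suppose that this index lies in $I$, and put $F^\circ=a\tau+b$, so that $\tau=H_I(F^\circ)$. The function $F\mapsto F-aH_I(F)-b$ vanishes at $F^\circ$, and it is strictly increasing because $a\omega_n<1$. The index lies in $I_1$ if and only if $H_{I_1}(F^\circ)\le H_{I_2}(F^\circ)$. This is equivalent to $F^I\le F^\circ$, and hence to $F^I\le ax^I+b$, which we can test. One descent therefore finds $i$, and $\tau$ solves $\tau=\ell_i(a\tau+b)$.

If $\eta_i=h_{v_i}$, then $v_i$ is a witness. Otherwise $v_1,\dots,v_i$ are all strictly below their caps at $\tau$. We then return the stored witness of a dashed child $c$ of $v_i$ with $\tau_c=\eta_i$.
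\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ds}]
\textbf{Preprocessing.} Call the edge from $c$ to its parent \emph{heavy} if the subtree of $c$ has more than half of the nodes of the subtree of its parent, and \emph{light} otherwise. We make exactly the heavy edges solid, and process the paths from the bottom up. Heaps are built in linear time. The heights in a perfectly balanced tree with $n$ leaves sum to $\OO(n)$. By Lemmas \ref{lem:merge} and \ref{lem:query}, the total is $\OO(q)$ steps. Each node and each interval takes constant memory.

\textbf{Operations.} Splitting an AVL tree, concatenating two of them, or changing a leaf requires recomputing $\OO(\log q)$ intervals. By Lemma \ref{lem:merge}, this takes $\OO(\log^2q)$ steps.

To \emph{expose} $v$, we first make its solid edge to a child, if any, dashed. We then \emph{splice} each dashed edge between $v$ and the root: we make it solid, and make its solid sibling edge, if any, dashed. Each of these changes needs $\OO(1)$ AVL operations, heap operations and calls to Lemma \ref{lem:query}, and so $\OO(\log^2q)$ steps. The loaded forest is unchanged, so the stored summaries stay correct.

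After $v$ is exposed, one solid path runs from the root to $v$. Its map gives $a$, $b$ and $y_v(\cdot)$. No subtree with a stored summary contains $v$. Hence changing the data of $v$, or adding or removing a dashed child of $v$, changes only the sums and the heap at $v$, and one leaf of this path. We cut and link by exposing the parent. With Lemma \ref{lem:query}, this provides all the operations.

\textbf{Number of splices.} We use the counting argument of \cite{st}. Let $\Phi$ be the number of heavy dashed edges, which is initially $0$. A path to the root has at most $\log_2q$ light edges. The first change made by an exposure, and each splice of a light edge, raise $\Phi$ by at most $1$. A splice of a heavy edge lowers $\Phi$ by $1$.

A link at an exposed node makes no old dashed edge heavy, so it raises $\Phi$ by at most $1$. After a cut at an exposed node, a dashed edge that has become heavy hangs either from that node, or from an ancestor whose edge toward that node is now light. So a cut raises $\Phi$ by at most $1+\log_2q$. Since $\Phi\ge0$, any $j$ operations make $\OO(j\log q)$ splices.
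\end{proof}

\section{Proofs for Section \ref{sec:more}}

\begin{proof}[Proof of Theorem \ref{th:down}]
\textbf{Correctness.} Suppose that a state of $T_v$ is valid at $x_0$. As $x$ decreases, no potential increases, and the free nodes keep mass $0$. The only masses that change are those of the topmost fixed nodes, and they are increasing functions of $x$. So the state is valid at every $x$ with $\theta_v\le x\le x_0$.

A released node has both potential $0$ and mass $0$ at the old $\theta_v$. The old potentials at that point therefore solve the system of the enlarged free component. By uniqueness, the new state has the same potentials there, and is valid there. A release changes nothing below a node that remains fixed, so the numbers $\xi_w$ stay correct.

We claim that when $v$ is declared fixed, the state of $T_v$ is valid for all $x\ge\xi_v$. By induction and the two paragraphs above, line 2 leaves the state of each child valid at $0$. Since $y_v=0$ and $M_v=x-\xi_v$, the claim follows.

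After a release in line 5, we have $F_r>1$ at the old $\theta_r$. So some mass is positive, some node is fixed, and the new $\theta_r$ is finite. When line 5 ends, the state is valid on an interval that starts at $\theta_r$, where $F_r\le1$, and contains a point where $F_r>1$. Line 6 thus finds a certificate with $F_r=1$, and Lemma \ref{lem:cert} applies.

\textbf{Run-time and memory.} We keep the free components in the structure of Theorem \ref{th:ds}, starting from $q$ isolated nodes. Each free node $u$ keeps a heap of the numbers $\xi_c$ of its fixed children. Their masses are nonnegative exactly when $y_u\ge\max_c\xi_c$. Negating $x$, $y$, $F$, $\hF$ and all $m_u$ preserves \eqref{eq:sys}, and turns these lower bounds into caps. If $v$ is free, one summary then gives $\theta_v$, the flow $F_v$, and the parent of a node to release. If $v$ is fixed, then $\theta_v=\xi_v$ and $F_v=x+\hF_v$, and no call is needed.

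A released node stays free, so its final mass is $0$. There are therefore at most $q-s$ releases. Building the heaps and the loads of the released nodes takes $\OO(q)$ steps in total. Each release also needs $\OO(1)$ heap deletions, data changes and summaries. Each link attaches a released node to its parent, so there are at most $q-s$ links. In line 6, we query the potentials of the free nodes and apply \eqref{eq:flow}. Theorem \ref{th:ds} gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dyn}]
We maintain $\|\hF\|^2$, and keep $T$ in the structure of Theorem \ref{th:ds} with zero loads and zero caps. A move is one data change, or one cut and one link. For a query, we run Algorithm \ref{alg:up} on this structure, and then undo its cuts and its changes of loads. By Theorem \ref{th:up}, the $i$th query takes $\OO(s_i)$ operations.
\end{proof}

\section{Proofs of the average-case results in Section \ref{sec:avg}}\label{app:avg}

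\subsection{Random trees}

Let $v_0$ be a node with successive ancestors $v_1,\dots,v_k$. We call these nodes the \emph{spine}, and put $S(i)=\sum_{j<i}\hF_{v_j}$. A \emph{side path} at $v_i$ is a downward path whose first node is a child of $v_i$ outside the spine. Its \emph{sum} is the sum of $\hF$ over its nodes.

We say that $v_0$ is \emph{blocked} if $S(i)\le0$ for some $1\le i\le k$, or if there are integers $n,L\ge1$ with $n+6L\le k$ and a number $\mu>0$ such that:
\begin{enumerate}
\item[(B1)] $S(i)\le2\mu$ for $n\le i<n+L$, and $S(n+6L)\le7\mu$;
\item[(B2)] among the side paths at $v_n,\dots,v_{n+L-1}$, there are two with different first nodes that each have at most $8L$ nodes and sum at least $8\mu$.
\end{enumerate}
This property depends only on the labeled subtree $T_{v_k}$, with $v_0$ marked.

\begin{lemma}\label{lem:block}
A blocked node is not in the support.
\end{lemma}

\begin{proof}
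Suppose that $M^*_{v_0}>0$, and take a certificate for $F^*$. Then $y_{v_0}=0$, and \eqref{eq:flow} gives $y_{v_i}=\sum_{j<i}F^*_{v_j}-S(i)$. Since $y\le0$ and $F^*\ge0$,
\begin{equation}\label{eq:spine}
S(i)\ge\sum_{j<i}F^*_{v_j}>0\quad\text{and}\quad y_{v_i}\ge-S(i)\qquad\text{for }1\le i\le k .
\end{equation}
This excludes $S(i)\le0$.

Take a side path at $v_i$ with first node $w$, with $d$ nodes, and with sum $X$. Flows do not increase downward, so the potential of its last node is at least $y_{v_i}+X-dF^*_w$. This potential is at most $0$, and hence $F^*_w\ge(X-S(i))/d$.

Under (B1) and (B2), the two first nodes thus have flows of at least $3\mu/(4L)$ each. Their subtrees are disjoint. So each of the $5L$ nodes $v_{n+L},\dots,v_{n+6L-1}$ has flow at least $3\mu/(2L)$. By \eqref{eq:spine}, $S(n+6L)\ge7.5\mu$, which contradicts (B1).
\end{proof}

If $\hF=0$, then $s=1$ for every tree, so we assume $\hF\ne0$. Let $W_0=0,W_1,W_2,\dots$ be the random walk whose steps are independent, uniformly chosen entries of $\hF$. For $m\ge0$, let $\Lambda(m)$ be the least integer $L\ge1$ such that
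\[
\PP\Big(\max_{0\le j\le L}|W_j|\ge m\Big)\ge\frac12 .
\]
It is finite, because arbitrarily long runs of one nonzero step occur almost surely. It is non-decreasing in $m$. The constants in the next lemma do not depend on $\hF$.

\begin{lemma}\label{lem:walk}
For all $m\ge0$ and $n\ge1$, we have $\Lambda(2m)\le1024\,\Lambda(m)$ and $\EE\sqrt{\Lambda(|W_n|)}\le96\sqrt n$.
\end{lemma}

\begin{proof}
Let $L=\Lambda(m)$. In one of the two directions, the walk advances by at least $m$ within $L$ steps with probability at least $1/4$. Restarting at the successive hitting times, it advances by at least $4m$ within $4L$ steps with probability at least $1/256$. With probability at least $1-1/e>1/2$, this happens in one of $256$ consecutive blocks of $4L$ steps. Then $|W_j|\ge2m$ at the start or at the end of that advance. This proves the first bound.

For an integer $R\ge1$, let $m$ be the largest number with $\PP(|W_n|\ge m)\ge1/R$. It exists because $W_n$ takes finitely many values, and $\PP(|W_n|>m)<1/R$. With probability at least $1-1/e$, one of $R$ consecutive blocks of $n$ steps has an increment of absolute value at least $m$. Hence $\Lambda(m/2)\le Rn$. So $Z=\Lambda(|W_n|/2)/n$ satisfies $\PP(Z>R)\le1/R$, and
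\[
\EE\sqrt Z\le1+\sum_{j\ge1}\PP(Z>j^2)<3 .
\]
The first bound gives $\Lambda(|W_n|)\le1024\,nZ$, which completes the proof.
\end{proof}

We first work with an \emph{ideal tree}, the local limit described in \cite{aldous}. It has an infinite spine $v_0,v_1,\dots$, where $v_{i+1}$ is the parent of $v_i$. Every node independently has a Poisson$(1)$ number of children outside the spine. Every node gets an independent uniform label in $\{1,\dots,q\}$, and the corresponding entry of $\hF$. We set $k=\lfloor q^{1/10}\rfloor$, and may assume that $q$ is large.

\begin{lemma}\label{lem:ideal}
In the ideal tree, $v_0$ is blocked with probability $1-\OO(q^{-c_1})$, for an absolute constant $c_1>0$.
\end{lemma}

\begin{proof}
Define
\[
n_0=1,\qquad L_j=\Lambda(|S(n_j)|),\qquad n_{j+1}=n_j+6L_j .
\]
Before round $j$, we have revealed the labels and the side branches of the nodes $v_i$ with $i<n_j$. These determine $L_j$. Round $j$ reveals the same for $n_j\le i<n_{j+1}$. Given the past, the unrevealed part has its original distribution.

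\textbf{One round.} Ignore for now the restriction to indices at most $k$. We show that, given the past, $v_0$ is blocked by the end of round $j$ with probability at least an absolute constant $c_0>0$. Write $n=n_j$, $L=L_j$ and $m=S(n)$. If $m\le0$, there is nothing to prove. If $\PP(\min_{i\le L}W_i\le-m)\ge1/4$, then $S$ becomes non-positive during the round with probability at least $1/4$.

Otherwise $\PP(\max_{i\le L}W_i\ge m)\ge1/4$. Let $\mu$ be the largest number with $\PP(\max_{i\le L}W_i\ge\mu)\ge1/4$. Then $\mu\ge m>0$ and $\PP(\max_{i\le L}W_i\le\mu)\ge3/4$. With probability at least $(3/4)^6$, in each of the six blocks of $L$ steps of the round, $S$ stays at most $\mu$ above its value at the start of the block. This implies (B1).

Let $\pi_d$ be the probability that a Poisson$(1)$ branching tree has a path of $d$ nodes starting at its root. Then $\pi_1=1$ and $\pi_{d+1}=1-e^{-\pi_d}\ge\pi_d/(1+\pi_d)$, so $\pi_d\ge1/d$. The number of children of $v_n,\dots,v_{n+L-1}$ that start a side path of $8L$ nodes is therefore Poisson with mean $L\pi_{8L}\ge1/8$. It is at least $2$ with probability at least $e^{-1/8}/128$.

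In that event, choose two such paths with different first nodes, without looking at the labels. By restarting at hitting times, each path independently has an initial part of sum at least $8\mu$ with probability at least $4^{-8}$. This gives (B2). The side branches are independent of the spine labels, so the claim holds with $c_0=(3/4)^6\,4^{-16}e^{-1/8}/128$.

\textbf{The length of the rounds.} Given the past, $Y=S(n_{j+1})-S(n_j)$ is distributed as $W_{6L_j}$. Since $|S(n_{j+1})|\le2\max\{|S(n_j)|,|Y|\}$, Lemma \ref{lem:walk} gives $L_{j+1}\le1024\max\{L_j,\Lambda(|Y|)\}$, and then
\[
\EE\sqrt{L_{j+1}}\le32\,(1+96\sqrt6)\,\EE\sqrt{L_j},\qquad\EE\sqrt{L_0}\le96 .
\]
As $\sqrt{n_J}\le1+\sum_{j<J}\sqrt{6L_j}$, there is an absolute constant $K>1$ with $\EE\sqrt{n_J}\le K^J$ for all $J$. Take $J=\lfloor\log q/(40\log K)\rfloor$. By Markov's inequality, $\PP(n_J>k)\le q^{1/40}/\sqrt k=\OO(q^{-1/40})$. The probability that $v_0$ is not blocked is at most $(1-c_0)^J+\PP(n_J>k)$.
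\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tree}]
In the ideal tree, the subtree of $v_k$ consists of $k+1$ independent Poisson$(1)$ branching trees. The size $N$ of each has the Borel distribution, $\PP(N=j)=e^{-j}j^{j-1}/j!=\OO(j^{-3/2})$. Hence $\EE\min\{N,z\}=\OO(\sqrt z)$ for $z\ge1$. By Markov's inequality, the total size exceeds $z=q^{2/5}$ with probability $\OO(k/\sqrt z)=\OO(q^{-1/10})$. If it does not, the labels are distinct and different from $1$, except with probability at most $z^2/q=q^{-1/5}$.

Let $\mathcal{G}$ be the set of rooted trees with distinct labels in $\{2,\dots,q\}$ and with a marked node at depth $k$ that is blocked. By Lemma \ref{lem:ideal}, the ideal subtree of $v_k$, with $v_0$ marked, lies in $\mathcal{G}$ with probability $1-\OO(q^{-c})$, where $c=\min\{c_1,1/10\}$.

Fix $G\in\mathcal{G}$ with $m$ nodes. In the ideal tree, the children of a node outside the spine carry exactly a prescribed set of $d$ labels, once each, with probability $e^{-1}q^{-d}$. The spine labels contribute $q^{-(k+1)}$. So $G$ has probability $e^{-m}q^{-m}$.

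Now let $T$ be a uniform labeled tree, and let $v_0$ be an independent uniform node. By Cayley's formula, $(q-m)^{q-m-1}$ trees contain $G$ as the full subtree of a node: we choose a tree on the other labels, and a parent for the root of $G$. So the probability that $v_k$ exists and that its marked subtree is $G$ equals
\[
\frac1q\cdot\frac{(q-m)^{q-m-1}}{q^{q-2}}=q^{-m}\Big(1-\frac mq\Big)^{q-m-1}\ge q^{-m}e^{-m}.
\]
The last step uses $\ln(1-u)\ge-u/(1-u)$. These events are disjoint. Summing over $\mathcal{G}$ shows that $v_0$ is blocked with probability $1-\OO(q^{-c})$. By Lemma \ref{lem:block}, $\EE s=q\,\PP(M^*_{v_0}>0)=\OO(q^{1-c})$.
\end{proof}

\subsection{Noisy data}

\begin{proof}[Proof of Theorem \ref{th:noise}]
The bound is trivial if $\phi>q$. Otherwise put $D=\lceil(q/\phi)^{1/3}\rceil$ and $\varepsilon=D/q$. At most $q/D$ nodes have $M^*_v>\varepsilon$.

Call a support node $v$ \emph{isolated} if no support node outside $T_v$ is within distance $2D$ of it. To each isolated $v$, assign the nodes of $\Delta v$ within distance $D$ of $v$. These sets are disjoint. Otherwise two isolated nodes would be within distance $2D$, and at least one of them lies outside the subtree of the other. Every set that does not contain the root has more than $D$ nodes. So at most $1+q/D$ nodes are isolated.

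Let $E_v$ be the event that $0<M^*_v\le\varepsilon$ and $v$ is not isolated. Condition on all entries of $\hF$ except $\hF_v$. Suppose that $E_v$ holds for two values $\lambda<\lambda'$ of this entry. Denote the data, projections, masses and certificate potentials by $\hF,F,M,y$ and $\hF',F',M',y'$.

We have $y_v=y'_v=0$. On the subtree of each child of $v$, both solutions are thus certificates with top potential $0$, for the same data. By Lemma \ref{lem:cert}, their flows agree there. Hence $F'_v-F_v=M'_v-M_v\le\varepsilon$. Adding the inequalities $\langle F-\hF,F'-F\rangle\ge0$ and $\langle F'-\hF',F-F'\rangle\ge0$ gives
\begin{equation}\label{eq:firm}
\|F'-F\|^2\le(\lambda'-\lambda)(F'_v-F_v)\le(\lambda'-\lambda)\,\varepsilon .
\end{equation}

Take $u\notin T_v$ within distance $2D$ of $v$ and with $M'_u>0$. Let $g$ be the indicator vector of $\Delta v$ minus that of $\Delta u$. Then $g_v=1$, and $\|g\|^2$ is the distance from $u$ to $v$. By \eqref{eq:tele},
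\[
\langle g,\hF-F\rangle=y_v-y_u\ge0,\qquad\langle g,\hF'-F'\rangle=y'_v-y'_u=0 .
\]
Subtracting, we get $\lambda'-\lambda\le\langle g,F'-F\rangle\le\sqrt{2D}\,\|F'-F\|$. With \eqref{eq:firm}, this gives $\lambda'-\lambda\le2D\varepsilon$.

The values of $\hF_v$ for which $E_v$ holds thus lie in an interval of length $2D\varepsilon$, and $\PP(E_v)\le2D\varepsilon\phi$. Since $(q/\phi)^{1/3}\le D\le2(q/\phi)^{1/3}$,
\[
\EE s\le1+\frac{2q}{D}+2D^2\phi\le1+10\,q^{2/3}\phi^{1/3}.\qedhere
\]
\end{proof}

\end{document}
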